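# Lower and upper bounds on the number of projections for split variational inequality problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Lu, Jin and Peng removed one of the three metric projections from an extragradient method for split variational inequality problems, at the price of using the operator outside the feasible set $C$. We determine how far this exchange can go, for normalized problems with accuracy $\varepsilon$ measured by residuals. For monotone Lipschitz operators, every method needs order $\varepsilon^{-2}$ projections onto $C$ in the worst case, so only a constant factor can be saved. For operators that are cocoercive within distance $\delta$ of $C$, the optimal worst-case number of projections is
$$\min\big\{\varepsilon^{-2},\ \max\{\varepsilon^{-1},(\varepsilon\delta)^{-1/2}\}\big\},$$
up to a factor $O(\log^3(2/\varepsilon))$. The lower bounds use infinite-dimensional examples and hold for randomized methods that know all the data except $C$. The upper bound comes from an algorithm that converges strongly to the minimum-norm solution.

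**Keywords:** split variational inequality problem; metric projection; cocoercive operator; lower bound

**Mathematics Subject Classification:** 47H05, 47J25, 49J40, 90C60

## 1. Introduction

Variational inequalities, which go back to Stampacchia [1], are a common model for constrained optimization and equilibrium. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $A:H_1\to H_1$. We write $VI(A,C)$ for the set of $p\in C$ with
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
For monotone Lipschitz $A$, the standard algorithm is Korpelevich's extragradient method [2], which applies the metric projection $P_C$ twice per step.

Following the split problems of Censor and Segal [3] and Censor et al. [4], Tian and Jiang [5] sought a point of
$$\Omega=\{p\in VI(A,C):Bp\in\operatorname{Fix}(T)\},\tag{1.2}$$
where $B:H_1\to H_2$ is bounded and linear and $T$ is nonexpansive on a Hilbert space $H_2$. Their method uses three projections per step and evaluates $A$ only on $C$. Sun et al. [6] replaced it by the following strongly convergent scheme.

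**Algorithm 1.1.** *Given $x_n$, put*
$$\begin{aligned}y_n&=x_n-\tau_nB^*(I-T)Bx_n,\\ z_n&=P_C(y_n-\varsigma_nAy_n),\\ x_{n+1}&=P_C((1-\alpha_n)(y_n-\varsigma_nAz_n)).\end{aligned}$$

They also treat an infinite family of nonexpansive mappings. That problem has the form (1.2), with $T$ the $W$-mapping of the family.

Algorithm 1.1 saves one projection, but $y_n$ may lie outside $C$, and [6] places its hypotheses on $A$ over the whole space. This raises two questions. How many more projections can be removed? How far from $C$ must one use $A$ in order to remove them?

We normalize so that $\|B\|\le1$ and $\Omega$ meets the closed unit ball. An *$\varepsilon$-solution* is a point $x$ with
$$x\in C,\qquad\|x-P_C(x-Ax)\|\le\varepsilon,\qquad\|Bx-TBx\|\le\varepsilon.\tag{1.3}$$
If $A$ is monotone and 1-Lipschitz on $H_1$, we show that order $\varepsilon^{-2}$ projections are necessary in the worst case, even when $A$, $B$ and $T$ are completely known. Algorithm 1.1 attains this order.

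The answer is different for cocoercive operators, such as the one in [6, Example 4.2]. Suppose that $A$ is 1-cocoercive on
$$C_\delta=\{x:\operatorname{dist}(x,C)\le\delta\},\qquad0\le\delta\le\infty.$$
The domains used in [5] and [6] correspond to $\delta=0$ and $\delta=\infty$. We prove that the optimal worst-case number of projections is, up to a factor $O(\log^3(2/\varepsilon))$,
$$\Phi(\varepsilon,\delta)=\begin{cases}\varepsilon^{-2},&\delta\le\varepsilon^3,\\(\varepsilon\delta)^{-1/2},&\varepsilon^3\le\delta\le\varepsilon,\\\varepsilon^{-1},&\delta\ge\varepsilon.\end{cases}\tag{1.4}$$
Thus a neighborhood of width $\varepsilon^3$ gives no saving in order, while one of width $\varepsilon$ is nearly as useful as the whole space.

Several earlier results are close to ours. Without the split constraint, Halpern's iteration solves cocoercive problems in $O(1/\varepsilon)$ steps [7, 8], and this number of operator evaluations is optimal for deterministic methods [9]. Thekumparampil et al. [10] counted projections separately in nonsmooth convex minimization. They reduced the count from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$ by using the objective outside the feasible set. Han et al. [11] found exact projection counts for two affine subspaces, of order $1/\varepsilon$ in the worst case. Giselsson's rate [12] for Douglas–Rachford splitting [13], combined with regularization, gives our upper bound for $\delta=\infty$ up to logarithms. Our main contribution is the dependence on $\delta$ in (1.4), for which we know of no earlier upper or lower bound.

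Our algorithm combines Douglas–Rachford splitting with the proximal point method [14], started at extrapolated points. Related uses of extrapolation appear in [15, 16]. Our examples use resisting oracles [17], chains shared between an objective and a constraint [18], shift-type operators [9], and dead zones that defeat randomization [19]. The new step is to combine two chains so that the resulting operators agree wherever the neighborhoods of their feasible sets overlap.

Section 2 collects the tools. Section 3 contains the algorithm and the lower bounds. Section 4 gives illustrations, and Section 5 concludes.

## 2. Preliminaries

All constants in $O(\cdot)$ are absolute. We write $[t]_+=\max\{t,0\}$, and $N_C$ denotes the normal cone to $C$.

**Definition 2.1.** *An operator $G$ is of type $(\nu,\ell)$ if, for all $x,y$,*
$$\langle Gx-Gy,x-y\rangle\ge\max\{\nu\|x-y\|^2,\ \ell^{-1}\|Gx-Gy\|^2\}.$$
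*It is 1-cocoercive on a set $D$ if this holds with $(\nu,\ell)=(0,1)$ for $x,y\in D$.*

If $G$ is of type $(\nu,\ell)$, then $G$ is $\ell$-Lipschitz and $I-G/\ell$ is nonexpansive. By the Cauchy–Schwarz inequality, types add when operators are added.

**Definition 2.2.** *A method with $m$ projections is given complete knowledge of $A,B,T,\varepsilon,\delta$ and a random seed. It chooses $w_1,\dots,w_m\in H_1$ in turn, receives $P_Cw_t$ after choosing $w_t$, and returns a point. Each choice is an arbitrary measurable function of the seed and the earlier answers.*

**Lemma 2.1.** [20, Chapters 23 and 24] *Let $G:H_1\to H_1$ be monotone and Lipschitz.*

1. *If $G$ is $\nu$-strongly monotone with $\nu>0$, then $VI(G,C)$ is a single point $x_G$. For $\lambda>0$, the resolvent sending $x$ to the point of $VI(G+(I-x)/\lambda,C)$ is firmly nonexpansive and $(1+\lambda\nu)^{-1}$-Lipschitz.*
2. *If $S=VI(G,C)\ne\emptyset$ and $q\in H_1$, then the point $x_t$ of $VI(G+t(I-q),C)$ satisfies $\|x_t-q\|\le\operatorname{dist}(q,S)$, and $x_t\to P_Sq$ strongly as $t\downarrow0$.*

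For $x\in C$, put $r_G(x)=\operatorname{dist}(0,Gx+N_C(x))$.

**Lemma 2.2.** *Let $G$ be monotone and $\ell$-Lipschitz, and let $\gamma>0$.*

1. *If $x\in C$, then $\|x-P_C(x-\gamma Gx)\|\le\gamma r_G(x)$.*
2. *If $x\in C$ and $G$ is $\nu$-strongly monotone, then $\|x-x_G\|\le r_G(x)/\nu$.*
3. *If $x\in H_1$ and $y=P_C(x-\gamma Gx)$, then $r_G(y)\le(\ell+1/\gamma)\|y-x\|$.*

*Proof.* For (1), use $x=P_C(x+\gamma v)$ for $v\in N_C(x)$. Part (2) follows from the strong monotonicity of $G+N_C$. For (3), use $(x-y)/\gamma-Gx\in N_C(y)$. □

**Lemma 2.3.** *Let $A$ be 1-cocoercive on $H_1$, $\|B\|\le1$ and $p\in\Omega$. Then $F=A+B^*(I-T)B$ is of type $(0,3)$, $VI(F,C)=\Omega$, and every $x\in C$ satisfies*
$$\|(I-T)Bx\|^2\le2r_F(x)\|x-p\|,\qquad r_A(x)\le r_F(x)+\|(I-T)Bx\|.\tag{2.1}$$

*Proof.* Both $I-T$ and $B^*(I-T)B$ are of type $(0,2)$. For $v\in N_C(x)$ we have $\langle Ax+v,x-p\rangle\ge0$, so
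$$\tfrac12\|(I-T)Bx\|^2\le\langle(I-T)Bx,Bx-Bp\rangle\le\langle Fx+v,x-p\rangle.$$
This gives the first inequality, and the second is the triangle inequality. Together they give $VI(F,C)\subset\Omega$. The reverse inclusion holds because $F=A$ on $\Omega$. □

## 3. Main results

We work with the following assumptions.

$(R_1)$ $C\subset H_1$ is nonempty, closed and convex, $\|B\|\le1$, and $T$ is nonexpansive.

$(R_2)$ $\Omega$ contains a point of norm at most $1$.

$(R_3)$ $A$ is 1-cocoercive on $C_\delta$. Nothing is assumed about $A$ elsewhere.

We begin with the upper bound, which uses two subroutines. The first is an inexact Douglas–Rachford iteration. It stays near $C$ if it starts with a small residual.

**Algorithm 3.1.** *The input is $G$ of type $(\nu,6)$ with $\nu>0$, a width $\delta>0$, a tolerance $\omega>0$, a point $x\in C$, and a number $r\ge\max\{\omega,r_G(x)\}$. Put*
$$\gamma=\min\{\nu^{-1/2},\ \delta/(2r)\},\qquad K=2+6\gamma+1/(\gamma\nu),$$
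*and repeat these steps.*

1. *Compute $y=P_C(x-\gamma Gx)$. If $(6+1/\gamma)\|y-x\|\le\omega$, return $y$.*
2. *Put $b=y+\gamma Gx$. Starting at $w=y$, iterate*
$$w\leftarrow w-\frac{w+\gamma Gw-b}{1+6\gamma}$$
*until $\|w+\gamma Gw-b\|\le\|y-x\|/(4K)$. Then replace $x$ by $w$.*

**Lemma 3.1.** *Algorithm 3.1 evaluates $G$ only on $C_\delta$ and returns $y\in C$ with $r_G(y)\le\omega$. It uses at most $2+2K\log((1+6\gamma)r/\omega)$ projections, and $O((1+\gamma)\log K)$ evaluations per projection.*

*Proof.* Put $v=y-x$. The map in step 2 is
$$w\mapsto\frac{6\gamma(w-Gw/6)+b}{1+6\gamma},$$
a contraction with factor $6\gamma/(1+6\gamma)$. Its fixed point $w^*$ satisfies $(w^*-x)+\gamma(Gw^*-Gx)=v$. The two summands have nonnegative inner product, so
$$\|w^*-y\|=\gamma\|Gw^*-Gx\|\le\|v\|.$$
Hence all inner iterates lie within $2\|v\|$ of $y\in C$. Since $\|w+\gamma Gw-b\|\le(1+6\gamma)\|w-w^*\|$, step 2 ends after $O((1+\gamma)\log K)$ iterations.

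Let $x',v'$ be the next values of $x,v$, and let $\Delta$ denote the change from $x$ to $x'$. Put $u=\Delta x+\gamma\Delta G$. Since $-\gamma Gx-v\in N_C(x+v)$, the monotonicity of $N_C$ gives
$$\langle\gamma\Delta G+\Delta v,\Delta x+\Delta v\rangle\le0.$$
The type of $G$ gives $\|u\|^2\le K\gamma\langle\Delta G,\Delta x\rangle$. Therefore
$$\|u+\Delta v\|^2\le\|u\|^2-2\gamma\langle\Delta G,\Delta x\rangle\le(1-1/K)^2\|u\|^2.$$
The stopping rule says that $\|u-v\|\le\|v\|/(4K)$. Writing $v'=(u+\Delta v)-(u-v)$, we get
$$\|v'\|\le\Big(1-\frac1{2K}\Big)\|v\|.$$
Initially $\|v\|\le\gamma r\le\delta/2$ by Lemma 2.2(1). This proves that all evaluations lie in $C_\delta$ and bounds the number of projections. Lemma 2.2(3) gives $r_G(y)\le\omega$. □

The second subroutine needs only a guess for the solution. Its cost depends on the error of the guess, which it does not need to know.

**Algorithm 3.2.** *The input is $G$ of type $(\nu,5)$, a width $\delta$, a tolerance $\omega$ and a guess $q\in H_1$, where $0<\nu,\delta\le1$ and $0<\omega\le\nu\delta$. Put*
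$$q_0=P_Cq,\qquad x=P_C(q_0-Gq_0/5),\qquad G_t=G+t(I-q_0).$$
*Let $t_0,t_1,\dots$ list $1,\frac12,\frac14,\dots$ down to the first term that is at most $\nu$, followed by $0$. For each $i$ in turn, replace $x$ by the output of Algorithm 3.1 for $G_{t_i}$, which is of type $(\nu+t_i,6)$, using the bound*
$$r_0=\omega+11\|x-q_0\|,\qquad r_i=\omega+t_{i-1}\|x-q_0\|\quad(i\ge1).$$
*Return the final $x$.*

**Lemma 3.2.** *Let $\rho=\|q-x_G\|$ and $\Lambda=\log((3+\rho)/\omega)$. Algorithm 3.2 evaluates $G$ only on $C_\delta$ and returns $x\in C$ with $r_G(x)\le\omega$. It uses $O((\nu^{-1/2}+\rho/\delta)\Lambda^2)$ projections, and $O(\nu^{-1/2}\Lambda)$ evaluations per projection.*

*Proof.* The bound $r_0$ is valid by Lemma 2.2(3). The later bounds are valid because the preceding call leaves $r_{G_{t_{i-1}}}(x)\le\omega$.

The map $P_C(I-G/5)$ is nonexpansive and fixes $x_G$, so $r_0\le\omega+22\rho$. For $i\ge1$, Lemmas 2.1(2) and 2.2(2) give $\|x-q_0\|\le\rho+\omega/t_{i-1}$. Hence $r_i\le2\omega+t_{i-1}\rho$, while $\nu+t_i\ge t_{i-1}/2$. In every call, therefore,
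$$\frac{r_i}{(\nu+t_i)\delta}\le2+\frac{22\rho}{\delta},\qquad\gamma\le\nu^{-1/2},\qquad K=O(\nu^{-1/2}+\rho/\delta).$$
There are $O(\Lambda)$ calls, and both logarithms in Lemma 3.1 are $O(\Lambda)$. □

We can now state the main algorithm.

**Algorithm 3.3.** *Let $F=A+B^*(I-T)B$. For $i=0,1,2,\dots$, put*
$$\varepsilon_i=2^{-i},\qquad\delta_i=\min\{\delta,\varepsilon_i\},\qquad F_i=F+\varepsilon_i^2I,$$
*and compute $u_i$ as follows.*

*(I) If $\delta_i\le\varepsilon_i^3$, which includes $i=0$, iterate $x\leftarrow P_C(x-F_ix/4)$ from $P_C0$ until a step has length at most $\varepsilon_i^3/8$. Let $u_i$ be the last point.*

*(II) Otherwise, put*
$$\lambda=\frac{\delta_i}{\varepsilon_i^3},\qquad m=1+\Big\lceil\frac{\varepsilon_i}{\delta_i}\log_2\frac{20}{\varepsilon_i}\Big\rceil,\qquad\omega=\frac{\varepsilon_i^3}{8m^2},\qquad x_{-1}=x_0=u_{i-1}.$$
*For $0\le j<m$, let $x_{j+1}$ be the output of Algorithm 3.2 for $G=F_i+(I-x_j)/\lambda$, with $\nu=1/\lambda$, width $\delta_i$, tolerance $\omega$ and guess $2x_j-x_{j-1}$. Put $u_i=x_m$.*

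**Theorem 3.1.** *Assume $(R_1)$–$(R_3)$ with $0\le\delta\le\infty$. Algorithm 3.3 evaluates $A$ only on $C_\delta$, and $u_i\to P_\Omega0$ strongly. For $0<\varepsilon\le1$, the first $u_i$ with $8\varepsilon_i\le\varepsilon$ is an $\varepsilon$-solution. Computing it takes*
$$O\big(\Phi(\varepsilon,\delta)\log^3(2/\varepsilon)\big)$$
*projections and $O(\varepsilon^{-2}\log^4(2/\varepsilon))$ evaluations of $A$, $B$, $B^*$ and $T$.*

*Proof.* By the Kirszbraun–Valentine theorem [20], the restriction of $I-2A$ to $C_\delta$ has a nonexpansive extension to $H_1$. So the restriction of $A$ has a 1-cocoercive extension. We analyze the run for this extension. All its evaluations will lie in $C_\delta$, so it is also the run for $A$.

Let $p_i$ be the point of $VI(F_i,C)$. By Lemmas 2.1(2) and 2.3, $\|p_i\|\le1$ and $p_i\to P_\Omega0$. We prove by induction that
$$r_{F_i}(u_i)\le\varepsilon_i^3.\tag{3.1}$$
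This implies $\|u_i-p_i\|\le\varepsilon_i$ and $\|u_i\|\le2$. Write $\mu=\varepsilon_i^2$ and $L=\log(2/\varepsilon_i)$.

CASE I. Here $\Phi(\varepsilon_i,\delta)=1/\mu$. Since $F_i$ is of type $(\mu,4)$, the iteration contracts with factor $\sqrt{1-\mu/4}$. It stays in $C$ and stops after $O(L/\mu)$ steps. Lemma 2.2(3) gives (3.1).

CASE II. Here $i\ge1$, $1<\lambda\le1/\mu$ and $\Phi(\varepsilon_i,\delta)=(\varepsilon_i\delta_i)^{-1/2}$. The inputs to Algorithm 3.2 are admissible, since $G$ is of type $(1/\lambda,5)$ and $\omega\le\delta_i/\lambda$. The induction hypothesis gives
$$r_{F_i}(x_0)\le8\varepsilon_i^3+6\mu\le10\mu.$$

Let $J$ be the resolvent of Lemma 2.1(1) for $F_i$ and $\lambda$. Put $\xi_j=J^jx_0$, $v_j=\xi_{j+1}-\xi_j$ and $v_{-1}=0$. Lemma 2.2(2) gives $\|v_0\|\le10\lambda\mu$ and $\|x_{j+1}-Jx_j\|\le\lambda\omega$. Consequently $\|x_j-\xi_j\|\le j\lambda\omega$. Since $1+\lambda\mu\ge2^{\lambda\mu}$, the choice of $m$ gives
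$$\|v_{m-1}\|\le(1+\lambda\mu)^{-(m-1)}\|v_0\|\le\lambda\varepsilon_i^3/2.$$
Thus
$$r_{F_i}(x_m)\le\omega+\|x_m-x_{m-1}\|/\lambda\le\varepsilon_i^3/2+(2m+1)\omega\le\varepsilon_i^3,$$
which is (3.1).

To count projections, we show that the guesses are accurate on average. Firm nonexpansiveness gives $\|v_j\|^2+\|v_j-v_{j-1}\|^2\le\|v_{j-1}\|^2$ for $j\ge1$. Hence
$$\sum_{j\ge0}\|v_j-v_{j-1}\|^2\le2\|v_0\|^2\le200(\lambda\mu)^2.$$
The error of the $j$th guess is
$$\rho_j=\|Jx_j-2x_j+x_{j-1}\|\le\|v_j-v_{j-1}\|+4j\lambda\omega.$$
It follows that $\rho_j\le15$ and $\sum_{j<m}\rho_j\le15\sqrt m\,\lambda\mu$. By Lemma 3.2 and $m=O(L\varepsilon_i/\delta_i)$, the number of projections is
$$O\Big(L^2\Big(m\sqrt\lambda+\frac{\sqrt m\,\lambda\mu}{\delta_i}\Big)\Big)=O\big(L^3(\varepsilon_i\delta_i)^{-1/2}\big).$$
There are $O(\sqrt\lambda L)$ evaluations per projection, so $O(L^4/\mu)$ in all. They all lie in $C_{\delta_i}$.

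This completes the induction and proves strong convergence. From (3.1) we also get
$$r_F(u_i)\le3\varepsilon_i^2.\tag{3.2}$$
By (2.1), $\|(I-T)Bu_i\|\le5\varepsilon_i$ and $r_A(u_i)\le8\varepsilon_i$. So $u_i$ is an $8\varepsilon_i$-solution. Finally, halving $\varepsilon$ multiplies $\Phi(\varepsilon,\delta)$ by a factor between $\sqrt2$ and $4$, so the costs of the stages sum to the stated bounds. □

We turn to the lower bounds, which all use one family of feasible sets. Fix integers $n,k\ge1$, and put
$$N=nk,\qquad h=\frac1{2\sqrt n},\qquad\theta=\frac h{4n},\qquad\eta=\frac{\theta}{12k^{3/2}}.$$
Let $\Sigma$ be the tree of sequences of positive integers of length at most $N$, with the empty sequence as root. A *leaf* is a node of length $N$. For a node $\pi$, we write $|\pi|$ for its length and $\pi_t$ for its prefix of length $t$. Let
$$H_1=\mathbb R\oplus\ell^2(\Sigma;\mathbb R^3),\qquad x=\big(s,(a_\sigma,y_\sigma,z_\sigma)_{\sigma\in\Sigma}\big),$$
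and take $H_2=\mathbb R$, $Bx=s$ and $T=0$. The split constraint is then $s=0$.

For a node $\pi$, let $C^\pi$ be the set defined by
$$|a_\sigma|,|y_\sigma|,|z_\sigma|\le\eta\quad\text{whenever $\sigma$ is not a prefix of $\pi$},\tag{3.3}$$
and, for $1\le t\le|\pi|$, by the *links*
$$y_{\pi_t}+\eta\ge\begin{cases}a_{\pi_{t-1}}/\sqrt k,&\text{if $k$ divides $t-1$},\\z_{\pi_{t-1}},&\text{otherwise}.\end{cases}\tag{3.4}$$
No coordinate occurs in two constraints, so $P_{C^\pi}$ acts on each constraint separately. The next lemma says that a projection reveals at most one more entry of $\pi$.

**Lemma 3.3.** *Fix $A$ and $T$, a method with fewer than $N$ projections, and $\beta>0$. There is a leaf $\pi$ such that, with probability at least $1-\beta$, the output for $C=C^\pi$ satisfies $|y_\pi|,|z_\pi|\le\eta$.*

*Proof.* We may assume that there are exactly $N-1$ queries, and we call the output $w_N$. Let $Q_\sigma$ be the orthogonal projection onto the coordinates of $\sigma$ and its descendants.

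Suppose $\pi_0,\dots,\pi_{m-1}$ have been chosen. Simulate the method, answering query $t<m$ by $P_{C^{\pi_t}}w_t$. This defines a random vector $w_m$. As $\sigma$ runs through the children of $\pi_{m-1}$, the vectors $Q_\sigma w_m$ tend to zero for every seed, and hence in probability. So we can fix a child $\pi_m$ with
$$\Pr(\|Q_{\pi_m}w_m\|>\eta/2)\le\beta/N.$$

Let $\pi=\pi_N$. With probability at least $1-\beta$, we have $\|Q_{\pi_m}w_m\|\le\eta/2$ for all $m$. On this event, $w_m$ satisfies every constraint that belongs to only one of $C^\pi$ and $C^{\pi_m}$. Hence $P_{C^\pi}w_m=P_{C^{\pi_m}}w_m$, and the simulation is the true run for $C^\pi$. The case $m=N$ gives the claim. □

**Theorem 3.2.** *Let $0<\varepsilon\le1/40$ and $0\le\delta\le\infty$. There are $A,B,T$, with $H_1$ separable and infinite-dimensional, and a family of sets $C$ satisfying $(R_1)$–$(R_3)$, with the following property. For every $\beta>0$, every method with fewer than $\Phi(\varepsilon,\delta)/5000$ projections returns an $\varepsilon$-solution with probability at most $\beta$ on some member of the family.*

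*Proof.* **Step 1: parameters.** Put $E=1/(40\varepsilon)$ and $D=1/(24\delta)\in[0,\infty]$, and choose
$$n=\big\lfloor\min\{E^2,\max\{1,D/E\}\}\big\rfloor,\qquad k=\lfloor E/\sqrt n\rfloor.$$
Then $n,k\ge1$, $k\sqrt n\le E$, and
$$N\ge\frac{E\sqrt n}2\ge\frac{\min\{E^2,\max\{E,\sqrt{DE}\}\}}{2\sqrt2}\ge\frac{\Phi(\varepsilon,\delta)}{5000}.$$
If $n>1$, then $kn^{3/2}\le En\le D$, which means
$$k\delta\le\theta/3.\tag{3.5}$$
The family consists of the sets $C^\pi$ with $\pi$ a leaf. We first build an operator $A^\pi$ for each leaf, and then glue these into one operator.

**Step 2: the operators $A^\pi$.** For $1\le j\le n$, write $\sigma_j=\pi_{(j-1)k}$ and $a_j=a_{\sigma_j}$. Put $d_\sigma=y_\sigma-z_\sigma$ and
$$g_j=\Big[\sup_\Gamma\sqrt k\sum_{\sigma\in\Gamma}d_\sigma-\theta\Big]_+,\qquad\psi_j=[a_j-g_j-2\theta]_+,\qquad\psi_0=h.$$
Here $\Gamma$ ranges over all descending paths of $k$ nodes that start at a child of $\sigma_j$. The functions $g_j$ and $\psi_j$ depend on $\pi$ only through $\sigma_j$.

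With $\kappa=1/(9k^2)$, define the coordinates of $A^\pi x$ by
$$\begin{aligned}(A^\pi x)_{y_\sigma}&=d_\sigma/4,\qquad(A^\pi x)_{z_\sigma}=-d_\sigma/4,\\(A^\pi x)_{a_j}&=\kappa(a_j-g_j-\psi_{j-1}),\\(A^\pi x)_{a_\sigma}&=\kappa a_\sigma\qquad(\sigma\notin\{\sigma_1,\dots,\sigma_n\}),\\(A^\pi x)_s&=\tfrac12\big(s-\sqrt\kappa(\psi_n-h/2)\big).\end{aligned}\tag{3.6}$$

Let $p$ have coordinates $a_j=h-2(j-1)\theta$ and $y_{\pi_t}=z_{\pi_t}=a_j/\sqrt k$ for $(j-1)k<t\le jk$, with all other coordinates zero. At $p$ we have $g_j=0$ and $\psi_j=h-2j\theta$, so $\psi_n=h/2$. Hence $A^\pi p=0$. Moreover $p\in C^\pi$, $Bp=0$ and $\|p\|^2\le3nh^2<1$.

**Step 3: $A^\pi$ is 1-cocoercive on $H_1$.** Let $\Delta$ denote the difference between values at two points. We bound
$$\langle\Delta A^\pi,\Delta x\rangle-\|\Delta A^\pi\|^2\tag{3.7}$$
from below, coordinate by coordinate. The $y$ and $z$ coordinates contribute $\|\Delta d\|^2/8$. The coordinates $a_\sigma$ other than $a_1,\dots,a_n$ contribute a nonnegative amount. The coordinate $s$ contributes $((\Delta s)^2-\kappa(\Delta\psi_n)^2)/4$.

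For the remaining coordinates, put $b_j=\Delta a_j-\Delta\psi_{j-1}$. Then
$$2(b_j-\Delta g_j)\Delta a_j=b_j^2+(\Delta a_j-\Delta g_j)^2-(\Delta\psi_{j-1})^2-(\Delta g_j)^2.$$
Since $|\Delta\psi_j|\le|\Delta a_j-\Delta g_j|$ and $\Delta\psi_0=0$, summation gives
$$2\sum_j(b_j-\Delta g_j)\Delta a_j\ge\sum_jb_j^2+(\Delta\psi_n)^2-\sum_j(\Delta g_j)^2.$$
Since $\kappa\le1/4$, we also have $\kappa^2(b_j-\Delta g_j)^2\le\frac\kappa2(b_j^2+(\Delta g_j)^2)$. So $a_1,\dots,a_n$ contribute at least
$$\frac\kappa2(\Delta\psi_n)^2-\kappa\sum_j(\Delta g_j)^2.$$
Each $g_j$ is a $k$-Lipschitz function of the $d_\sigma$ with $(j-1)k<|\sigma|\le jk$. Therefore $\kappa\sum_j(\Delta g_j)^2\le\|\Delta d\|^2/9$. Adding the contributions shows that (3.7) is nonnegative.

**Step 4: a condition forcing $\psi_j=0$.** We claim that, for any $\delta'\ge0$ with $k\delta'\le\theta/3$,
$$x\in C^\pi_{\delta'}\ \text{ and }\ z_{\pi_{jk}}\le\eta+\delta'\quad\Longrightarrow\quad\psi_j(x)=0.\tag{3.8}$$
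Indeed, put $t_0=(j-1)k$ and
$$f(x)=\Big(\frac{a_j}{\sqrt k}-y_{\pi_{t_0+1}}\Big)+\sum_{t=t_0+2}^{jk}(z_{\pi_{t-1}}-y_{\pi_t}).$$
This linear functional has norm at most $\sqrt{2k}$, and it is at most $k\eta$ on $C^\pi$. Under the hypotheses of (3.8),
$$a_j-\sqrt k\sum_{t=t_0+1}^{jk}d_{\pi_t}=\sqrt k\big(f(x)+z_{\pi_{jk}}\big)\le2k^{3/2}\eta+(1+\sqrt2)k\delta'\le\theta.$$
Thus $a_j-g_j\le2\theta$, which proves (3.8).

**Step 5: gluing.** If $n=1$, then $A^\pi$ does not depend on $\pi$, and we call it $A$.

Let $n>1$, so that (3.5) holds. Take distinct leaves $\pi,\pi'$ and a point $x\in C^\pi_\delta\cap C^{\pi'}_\delta$. We show that $A^\pi x=A^{\pi'}x$.

If $\sigma_j$ is also a prefix of $\pi'$, both operators have the same formula in the coordinate $a_{\sigma_j}$. Otherwise $j\ge2$, and in $C^{\pi'}$ the bounds (3.3) apply to $\sigma_j$ and all its descendants. For each path $\Gamma$ in the definition of $g_j$, this gives
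$$\sqrt k\sum_{\sigma\in\Gamma}d_\sigma\le2k^{3/2}\eta+\sqrt2k\delta\le\theta.$$
So $g_j(x)=0$. It also gives $z_{\sigma_j}\le\eta+\delta$, so $\psi_{j-1}(x)=0$ by (3.8). Both operators therefore take the value $\kappa a_{\sigma_j}$ in this coordinate.

The same argument applies with the two leaves exchanged. Finally, $z_\pi,z_{\pi'}\le\eta+\delta$, so (3.8) gives $\psi_n(x)=0$ for both leaves, and the $s$ coordinates agree. All remaining coordinates have identical formulas.

We may thus define $A=A^\pi$ on each $C^\pi_\delta$, and $A=0$ elsewhere. With this single operator, every $C^\pi$ satisfies $(R_1)$–$(R_3)$.

**Step 6: the residual.** Take the leaf given by Lemma 3.3. Suppose that the output satisfies $|z_\pi|\le\eta$, $x\in C^\pi$ and $|s|\le\varepsilon$. Then (3.8) with $\delta'=0$ gives $\psi_n(x)=0$. The coordinate $s$ is unconstrained in $C^\pi$, so
$$\|x-P_{C^\pi}(x-Ax)\|\ge(Ax)_s=\frac12\Big(s+\frac1{12k\sqrt n}\Big)\ge\frac12\Big(\frac{40}{12}-1\Big)\varepsilon>\varepsilon.$$
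Hence the output is an $\varepsilon$-solution with probability at most $\beta$. □

**Remark 3.1.** Each $A^\pi$ is 1-cocoercive on all of $H_1$ and equals $A$ on $C^\pi_\delta$. So the bound also holds for globally 1-cocoercive operators, if the method learns the operator only through evaluations in $C_\delta$, however many. Such a method behaves identically on $(A^\pi,C^\pi)$ and $(A,C^\pi)$.

Under the weaker operator hypothesis of [6], access to the whole space gives no saving in order.

**Theorem 3.3.** *Let $0<\varepsilon\le1/9$. There are $A,B,T$, with $H_1$ separable and infinite-dimensional and $A$ monotone and 1-Lipschitz on $H_1$, and a family of sets $C$ satisfying $(R_1)$ and $(R_2)$, with the following property. For every $\beta>0$, every method with fewer than $\lfloor(9\varepsilon)^{-2}\rfloor$ projections returns an $\varepsilon$-solution with probability at most $\beta$ on some member of the family.*

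*Proof.* Use the sets $C^\pi$, for leaves $\pi$, with $k=1$ and $n=N=\lfloor(9\varepsilon)^{-2}\rfloor$. Then $\eta=h/(48N)$. Put $c_t=h-t\eta/2$, so that $c_{N+1}-\eta\ge23h/24$. Let $A=M/3$, where
$$\begin{aligned}(Mx)_{a_\emptyset}&=-c_1,\\(Mx)_{a_\sigma}&=-y_\sigma,\quad(Mx)_{y_\sigma}=a_\sigma&&(0<|\sigma|<N),\\(Mx)_{y_\sigma}&=(c_N/c_{N+1})\,y_\sigma&&(|\sigma|=N),\\(Mx)_s&=s-\sup_{|\sigma|=N}y_\sigma+c_{N+1},\end{aligned}$$
and all other coordinates vanish.

The linear part of $M$ has norm at most $2$ and the supremum is 1-Lipschitz, so $A$ is 1-Lipschitz. Let $Y$ be the norm of $(\Delta y_\sigma)_{|\sigma|=N}$. The skew terms cancel, and
$$\langle\Delta M,\Delta x\rangle\ge Y^2+(\Delta s)^2-Y|\Delta s|\ge0.$$
So $A$ is monotone.

Let $p$ have $a_{\pi_t}=c_t$ for $0\le t<N$ and $y_{\pi_t}=c_{t+1}$ for $1\le t\le N$, with all other coordinates zero. Then $\|p\|<1$, $Bp=0$, and every link holds with equality. For $x\in C^\pi$,
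$$\langle Mp,x-p\rangle=\sum_{t=1}^Nc_t\,(y_{\pi_t}-a_{\pi_{t-1}}+\eta)\ge0.$$
Thus $(R_2)$ holds.

If $x\in C^\pi$, $|y_\pi|\le\eta$ and $|s|\le\varepsilon$, then
$$(Mx)_s\ge c_{N+1}-\eta-\varepsilon\ge\frac{23}{48\sqrt N}-\varepsilon>3\varepsilon.$$
As in Step 6, such a point is not an $\varepsilon$-solution. Lemma 3.3 completes the proof. □

**Remark 3.2.** Algorithm 1.1 attains this order. Take $x_1=0$, $\tau_n=\varsigma_n=1/2$ and $\alpha_n=1/(n+1)$. Put $p=P_\Omega0$ and $D_n=\|(I-T)Bx_n\|^2+\|y_n-z_n\|^2$. Inequalities (3.2) and (3.6) of [6] give
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\big(\|x_n-p\|^2-D_n/4\big)+\alpha_n.$$
Hence $\|x_n-p\|\le1$, and summation over $m\le n<2m$ yields an index with $D_n\le16/m$. By Lemma 2.2 and $\|z_n-x_n\|\le\frac32\sqrt{D_n}$, the point $z_n$ is a $4\sqrt{D_n}$-solution.

Finally, we specialize to the ordinary variational inequality.

**Theorem 3.4.** *Let $T=I$, $0<\varepsilon\le1/1600$ and $0\le\delta\le\infty$. Under $(R_1)$–$(R_3)$, Algorithm 3.3 finds an $\varepsilon$-solution with $O(\Phi(\sqrt\varepsilon,\delta)\log^3(2/\varepsilon))$ projections. At least $\Phi(\sqrt\varepsilon,\delta)/5000$ projections are necessary, in the sense of Theorem 3.2.*

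*Proof.* Now $F=A$, so the upper bound follows from (3.2) and the costs of the stages.

For the lower bound, use the operator and sets of Theorem 3.2 at accuracy $\sqrt\varepsilon$. Let $w$ have coordinates $a_j=1$ for $1\le j\le n$ and $y_{\pi_t}=z_{\pi_t}=1/\sqrt k$ for $1\le t\le N$, with all others zero. Then $\|w\|=\sqrt{3n}$ and $C^\pi+\mathbb Rw=C^\pi$.

If $x\in C^\pi$ and $|z_\pi|\le\eta$, then $\psi_n(x)=0$ by (3.8). Therefore
$$\langle x-P_{C^\pi}(x-Ax),w\rangle=\langle Ax,w\rangle\le\kappa\sum_{j=1}^n(\psi_j+2\theta-\psi_{j-1})=-\frac{\kappa h}2.$$
The residual is thus at least $1/(36\sqrt3\,k^2n)$. This exceeds $\varepsilon$, because $k^2n\le1/(1600\varepsilon)$. Apply Lemma 3.3. □

## 4. Illustrations

These illustrations are exact calculations rather than computer experiments.

**Example 4.1.** Algorithm 1.1 can need order $\varepsilon^{-2}$ projections even for a cocoercive operator. Let $H_1=H_2=L^2([0,1])$, let $C$ be the closed unit ball, and put
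$$Ax(t)=\tfrac12(1+t)[x(t)]_+.$$
This is the operator of [6, Example 4.2], scaled to be 1-cocoercive. For $0<\varepsilon<1/2$, put
$$p\equiv-1,\qquad Bx=x-(1-2\varepsilon)\langle x,p\rangle p,\qquad T\equiv Bp.$$
Then $\|B\|=1$ and $\Omega=\{p\}$.

Start at $x_1=0$, with any $\tau_n,\varsigma_n,\alpha_n\in(0,1)$. Since $A$ vanishes on the segment $[0,p]$, Algorithm 1.1 gives $x_n=t_np$, where
$$t_{n+1}=(1-\alpha_n)\big(t_n+4\varepsilon^2\tau_n(1-t_n)\big)\le t_n+4\varepsilon^2.$$
Since $\|Bx_n-TBx_n\|=2\varepsilon(1-t_n)$, it needs at least $1/(8\varepsilon^2)$ iterations. Algorithm 3.3 with $\delta=\varepsilon$ uses $O(\varepsilon^{-1}\log^3(2/\varepsilon))$ projections.

**Example 4.2.** Table 1 evaluates Theorems 3.1, 3.2 and 3.4 at several widths.

**Table 1.** Optimal worst-case number of projections under $(R_1)$–$(R_3)$, up to logarithmic factors.

| Width $\delta$ | Split problem (1.2) | Ordinary problem (1.1) |
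|---|---|---|
| $0$ or $\varepsilon^3$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $\varepsilon^2$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-1}$ |
| $\varepsilon^{3/2}$ | $\varepsilon^{-5/4}$ | $\varepsilon^{-1}$ |
| $\varepsilon$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/4}$ |
| $\varepsilon^{1/2}$ or $\infty$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |

## 5. Conclusions

For monotone Lipschitz operators, the worst-case projection count of the method of Sun et al. can be improved only by a constant factor. For cocoercive operators, it can be reduced almost to its square root, and (1.4) gives the saving available at each distance from the feasible set.

Our bounds for cocoercive operators differ by a factor $O(\log^3(2/\varepsilon))$, and we do not know whether this factor can be removed. The lower bounds use unbounded sets in infinite dimension, and operators that depend on $\varepsilon$ and $\delta$. The corresponding question in a fixed finite dimension is not settled here.
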